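\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}
\title{The MAP Threshold of Ar{\i}kan's Polar Codes Away from Their Design Channel, and a Sharp Rate for Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the polar code with Ar{\i}kan's $2\times2$ kernel and fixed rate $R$ that is designed for a binary-input memoryless symmetric (BMS) channel $W$ and used over another BMS channel $V$. For $V=W$ and $R<I(W)$, Hassani, Mori, Tanaka and Urbanke found the first two terms in the expansion of $\log(-\log \PP_e)$. We determine how far from $W$ their formula remains valid under MAP decoding. Every pair $(W,V)$ has a threshold $R^*$, given by a convergent multi-letter expression, such that the formula holds unchanged for $R<R^*$ and the block error probability tends to one for $R^*<R<I(W)$.

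We deduce that, whatever the design channel, the code achieves capacity under MAP decoding on all BMS channels at once if $R\le 1-h\bigl((1-\sqrt{I(W)})/2\bigr)$, where $h$ is the binary entropy function. This covers all $R\le I(W)/(2\ln 2)$. The bound is sharp for every value of $I(W)$: when $W$ is an erasure channel, the conclusion fails at every rate between the bound and $I(W)$, and it fails for any other choice of rows that successive cancellation decodes reliably over $W$. We also find the limiting mutual information over $V$ for rates on either side of $I(W)$.
\end{abstract}

\section{Introduction}
\subsection{Polar Codes}
\IEEEPARstart{P}{olar} codes \cite{Ari} reach the capacity of a binary-input memoryless symmetric (BMS) channel under successive cancellation (SC) decoding. They do so by fitting the generator matrix to the channel. This paper is about what happens to such a code on other channels.

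We use the kernel $G=\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]$ throughout. It splits a BMS channel $W$ into a worse channel $W^0$ and a better channel $W^1$. Write $I(\cdot)$ for the capacity and $Z(\cdot)$ for the Bhattacharyya parameter. Then \cite{Ari}
\begin{equation}\label{eq:Z}
Z(W^1)=Z(W)^2,\qquad Z(W)\le Z(W^0)\le 1-(1-Z(W))^2 .
\end{equation}
For $b\in\{0,1\}^n$ let $W^b=((W^{b_1})^{\cdots})^{b_n}$. If the $N=2^n$ coordinates are labelled by the points of $\F^n$, the row of $G^{\otimes n}$ that belongs to $W^b$ is the table of the monomial $g_b=\prod_{i:b_i=0}x_i$; see \cite{BDOT}.

Let $\cI_n$ consist of the $\lfloor NR\rfloor$ indices with the smallest $Z(W^b)$, ties being broken arbitrarily. The polar code of rate $R$ with \emph{design channel} $W$ is
\[
\cP_n=\operatorname{span}\{g_b: b\in\cI_n\}.
\]
The Reed--Muller code $\RM(r,n)$ is spanned by the $g_b$ for which $b$ has at most $r$ zeros.

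\subsection{Channel Parameters}
Logarithms are in base 2, and the channels $W$ and $V$ always have capacity strictly between 0 and 1. Write the input of $V$ as $\pm1$, take it uniform, and let $\tau$ be its conditional mean given the output. Define
\[
\eta(V)=\EE[\tau^2],\qquad
\Psi(u)=1-h\Bigl(\frac{1-\sqrt u}{2}\Bigr)=\sum_{k\ge1}\frac{u^k}{2k(2k-1)\ln2}.
\]
The number $\eta(V)$ is known as the $\chi^2$-capacity. We have $I(V)=\EE[\Psi(\tau^2)]$, so convexity gives
\begin{equation}\label{eq:eta}
\frac{\eta(V)}{2\ln 2}\le\Psi(\eta(V))\le I(V)\le\eta(V).
\end{equation}
The middle inequality is an equality only for the binary symmetric channel (BSC). The last is an equality only for the binary erasure channel (BEC). We denote the BEC of capacity $\lambda$ by $E_\lambda$.

For a binary linear code $U$, let $I_V(U)$ be the mutual information between a uniform codeword and the output of $V$. Let $\PP_e(U,V)$ be the block error probability of the maximum a-posteriori (MAP) decoder, which knows $V$. We call a sequence of codes of limiting rate $R$ \emph{universal} if this probability tends to zero for every BMS channel $V$ with $I(V)>R$.

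\subsection{Problem Formulation and Relevant Work}
Let $b_1,b_2,\dots$ be independent fair bits and put $Z_n=Z(W^{b_1\cdots b_n})$. This process has an almost sure limit $Z_\infty\in\{0,1\}$, and $\PP(Z_\infty=0)=I(W)$. Let $Q$ be the standard Gaussian tail function. Hassani, Mori, Tanaka and Urbanke sharpened the estimate of Ar{\i}kan and Telatar \cite{AT}. For the kernel $G$, their result reads as follows.

\begin{theorem}[\cite{HMTU} and \cite{HU}]\label{thm:old}
For every real $t$, as $n\to\infty$,
\begin{align}
\PP\bigl(Z_n\le 2^{-2^{n/2+t\sqrt n/2}}\bigr)&\to I(W)Q(t),\label{eq:good}\\
\PP\bigl(1-Z_n\le 2^{-2^{n/2+t\sqrt n/2}}\bigr)&\to (1-I(W))Q(t).\label{eq:bad}
\end{align}
If $0<R<I(W)$ and $V=W$, then
\begin{equation}\label{eq:law}
\log\bigl(-\log\PP_e(\cP_n,V)\bigr)=\frac n2+\frac{\sqrt n}{2}\,Q^{-1}\Bigl(\frac{R}{I(W)}\Bigr)+o(\sqrt n),
\end{equation}
and the same formula holds for SC decoding.
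\end{theorem}

We ask for which channels $V$ the formula \eqref{eq:law} is true. Shannon's converse requires only $I(V)>R$, so the question includes channels that are much worse than $W$.

Under SC decoding, polar codes do not in general reach the compound capacity \cite{HKU}. Under MAP decoding, a code that is very reliable over $W$ remains reliable over every more capable channel \cite{Sas,SR}. Reliability over a BEC also carries over to channels with a small enough Bhattacharyya parameter \cite{HSS,Bha}. These transfer results apply only when $I(V)\ge I(W)$. Mondelli, Hassani and Urbanke \cite{MHU} found by simulation that designing for a better channel improves MAP performance. They also showed that, at a fixed length, the code becomes a Reed--Muller code as the design channel becomes noiseless. Reed--Muller codes are now known to be universal \cite{KKM,RP,AS}. The proofs use double transitivity, which polar codes in general lack.

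Our starting point is the observation in \cite[Sec.~IV]{HMTU} that $\cI_n$ is essentially described by a short channel-dependent prefix followed by a Reed--Muller rule. We borrow three further ideas.
\begin{itemize}
\item Weak estimates of a Reed--Muller symbol can be boosted by adding variables \cite{AS}. The use of Finner's inequality for this purpose appears in \cite{Yet}.
\item For two Reed--Muller codes on a multiple-access channel with additive noise, decodability is governed by one inequality for each subspace of the input space \cite{ASAU}. We need a statement of this kind for a growing number of codes.
\item The mutual information of a linear code can be bounded below through an erasure channel \cite{EOS}.
\end{itemize}

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:rows} gives a converse that applies to every selection of rows. A concentration lemma is deferred to the Appendix.

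\section{Main Results}\label{sec:main}
\begin{definition}
For a nonzero linear code $C$, let
\[
\sigma_V(C)=\min_{0\ne U\subseteq C}\frac{I_V(U)}{\dim U},
\]
where $U$ ranges over linear subcodes. The \emph{inner codes} of $W$ are the codes
\[
C_m=\operatorname{span}\{g_a: a\in\{0,1\}^m,\ Z(W^a)\le1/2\}
\]
of length $M=2^m$. They do not depend on $R$.
\end{definition}

\begin{theorem}\label{thm:thr}
For all BMS channels $W$ and $V$, the limit
\[
R^*(W,V)=I(W)\lim_{m\to\infty}\sigma_V(C_m)
\]
exists. Let $0<R<I(W)$.
\begin{enumerate}
\item If $R<R^*(W,V)$, then \eqref{eq:law} holds over $V$.
\item If $R>R^*(W,V)$, then $\PP_e(\cP_n,V)\to1$.
\end{enumerate}
\end{theorem}

\emph{Discussion:} Apart from the single rate $R=R^*$, which we do not treat, this settles the range of \eqref{eq:law}. The channel $V$ decides whether the code works. When it works, the first two terms of the expansion depend on the design channel and not on $V$. The expression for $R^*$ is multi-letter, but it converges exponentially fast in $m$; see \eqref{eq:speed}. The next theorem evaluates it in a large region.

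\begin{theorem}\label{thm:univ}
Let $W$ and $V$ be BMS channels.
\begin{enumerate}
\item We have
\[
I(V)\min\Bigl\{1,\frac{I(W)}{\eta(V)}\Bigr\}\le R^*(W,V)\le I(V).
\]
In particular, $R^*=I(V)$ if $\eta(V)\le I(W)$. On the other hand, $R^*<I(V)$ if $\eta(V)>\eta(W)$.
\item The codes $\cP_n$ are universal if $0<R\le\Psi(I(W))$. If $\Psi(\eta(W))<R<I(W)$, there is a BSC of capacity larger than $R$ over which their MAP block error probability tends to one.
\end{enumerate}
\end{theorem}

\emph{Discussion:} If $W$ is a BEC, then $\eta(W)=I(W)$ and both parts are exact characterizations. The threshold equals $I(V)$ if and only if $\eta(V)\le I(W)$. For $R<I(W)$, the code is universal if and only if $R\le\Psi(I(W))$. For example, a polar code of rate $1/2$ is universal for \emph{any} design channel of capacity at least $\Psi^{-1}(1/2)\approx0.608$. It is not universal for any erasure design with capacity strictly between $1/2$ and that number.

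The ratio $\Psi(u)/u$ decreases to $1/(2\ln2)\approx0.721$ as $u\downarrow0$. Hence $1/(2\ln2)$ is the largest constant $c<1$ such that $R\le cI(W)$ always implies universality. By \eqref{eq:eta}, the interval of failure in part 2 is nonempty for every design channel other than a BSC.

Our last theorem covers rates beyond the threshold, and also rates above the capacity of the design channel. For $R\ne I(W)$ define
\begin{equation}\label{eq:rho}
(\rho,K_m,L_m)=
\begin{cases}
\bigl(R/I(W),\ \{0\},\ C_m\bigr),& R<I(W),\\[1mm]
\bigl(\frac{R-I(W)}{1-I(W)},\ C_m,\ \F^M\bigr),& R>I(W).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:mi}
For all BMS channels $W$ and $V$ and all $R\in(0,1)$ with $R\ne I(W)$,
\begin{equation}\label{eq:mi}
\lim_{n\to\infty}\frac{I_V(\cP_n)}{N}
=\lim_{m\to\infty}\frac1M\min_{K_m\subseteq U\subseteq L_m}\bigl\{I_V(U)+\rho\dim(L_m/U)\bigr\}.
\end{equation}
If $V$ is a BEC, this limit is $\min\{R,I(V)\}$.
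\end{theorem}

\emph{Discussion:} In the sense of mutual information, all these codes achieve the capacity of the BEC. This holds even when they cannot be decoded over the channel for which they were designed.

\section{Proof of the Main Results}\label{sec:proofs}
The idea is as follows. For $R<I(W)$, Theorem~\ref{thm:old} says that $\cP_n$ is close to the tensor product of $C_m$ with a Reed--Muller code of rate $\rho$. Each subcode $U\subseteq C_m$ then gives the necessary condition $\rho\dim U\le I_V(U)$. We show that the strict forms of these conditions are sufficient for the product.

Closeness is not enough for a statement about block error. For that we need a product that \emph{contains} $\cP_n$, and its inner code must grow with $n$ and include some bad rows. We control these rows by showing that $\sigma_V$ is insensitive to a small fraction of the rows.

\subsection{Preliminaries}
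Let $U_0\subseteq U$ be linear codes, let $X$ be uniform on $U$, and let $Y$ be the output of $V$. By channel symmetry, every coset of $U_0$ behaves like $U_0$. Therefore $\PP_e(U_0,V)\le\PP_e(U,V)$, and
\begin{equation}\label{eq:coset}
I_V(U)-I_V(U_0)=I(X\bmod U_0;Y)\in[0,\dim(U/U_0)].
\end{equation}
A fixed linear code $U$ of length $M$ defines a memoryless channel with input alphabet $U$ and capacity $I_V(U)$. Wolfowitz's strong converse for this channel gives the following fact.
\begin{itemize}
\item[(F)] Fix $\gamma>0$. If linear codes of length $N\to\infty$ have subcodes of dimension at least $(I_V(U)+\gamma)N/M$ inside $U\otimes\F^{N/M}$, then their MAP block error probability over $V$ tends to one.
\end{itemize}

We regard sets of indices as events determined by $b_1,b_2,\dots$. Put
\[
\cD_m=\{Z_m\le1/2\},\qquad \delta_m=\PP(\cD_m\triangle\{Z_\infty=0\}),
\]
so that $\delta_m\to0$. With $\rho$ as in \eqref{eq:rho}, put $t=Q^{-1}(\rho)$ and $r_n=\lfloor n/2-t\sqrt n/2\rfloor$. Let $\cH$ be the event that $b_{m+1},\dots,b_n$ contain at most $r_n$ zeros. For fixed $m$ it is independent of $\cD_m$, and its probability tends to $\rho$. Define
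\[
\cJ=\cD_m\cap\cH\quad\text{if }R<I(W),\qquad \cJ=\cD_m\cup\cH\quad\text{if }R>I(W).
\]
In both cases the rows indexed by $\cJ$ span
\begin{equation}\label{eq:prod}
K_m\otimes\F^{N/M}+L_m\otimes\RM(r_n,n-m).
\end{equation}
The following lemma puts the picture from \cite{HMTU} into the form that we need.

\begin{lemma}\label{lem:shape}
For fixed $m$, $\limsup_n\PP(\cI_n\triangle\cJ)\le3\delta_m$. If $R<I(W)$, then $\cI_n\subseteq\cD_n$ for large $n$, and the largest number of zeros in an index of $\cI_n$ is $r_n+o(\sqrt n)$.
\end{lemma}
\begin{IEEEproof}
Let $R<I(W)$ and $t'<t$. Since $I(W)Q(t')>R$, \eqref{eq:good} shows that for large $n$ every $b\in\cI_n$ satisfies $Z(W^b)\le2^{-2^{n/2+t'\sqrt n/2}}$. If $b$ has $w$ ones, then $Z(W^b)\ge Z(W)^{2^w}$ by \eqref{eq:Z}. As $t'<t$ is arbitrary, every selected index lies in $\cD_n$ and has at most $r_n+o(\sqrt n)$ zeros.

It follows that $\PP(\cI_n\setminus\cH)\to0$, by the central limit theorem, and that $\PP(\cI_n\setminus\cD_m)\le\delta_m+\delta_n$. So $\PP(\cI_n\setminus\cJ)\le\delta_m+o(1)$. Also $\PP(\cJ)\le R+\delta_m+o(1)$, which gives $\PP(\cJ\setminus\cI_n)\le2\delta_m+o(1)$.

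For $\epsilon>0$, the indices in $\cJ$ with at least $r_n-\epsilon\sqrt n$ zeros have limiting probability $\PP(\cD_m)(Q(t)-Q(t+2\epsilon))$. For large $m$ this exceeds $3\delta_m$, so one of them is selected.

Now let $R>I(W)$. The unselected indices have limiting probability $(1-I(W))Q(-t)$. If $b$ has $w$ zeros, then $1-Z(W^b)\ge(1-Z(W))^{2^w}$ by \eqref{eq:Z}. Thus \eqref{eq:bad} shows that every unselected index lies outside $\cD_n$ and has at least $r_n-o(\sqrt n)$ zeros. The count above now applies to the complements of $\cI_n$, $\cD_m$ and $\cH$.
\end{IEEEproof}

\subsection{Stability of the Inner Code}
Call a code of length $M=2^m$ \emph{invariant} if it is preserved by the translations of $\F^m$. The code spanned by $\{g_a:Z(W^a)\le z\}$ is invariant for every $z$. Indeed, $W^0$ is degraded with respect to $W^1$, and channel splitting preserves degradation. Changing a zero of $a$ into a one therefore cannot increase $Z(W^a)$. So this set of monomials is closed under taking divisors.

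\begin{lemma}\label{lem:inner}
Let $C$ be a nonzero invariant code of length $M$.
\begin{enumerate}
\item $\sigma_V(C\otimes\F^k)=\sigma_V(C)$ for all $k\ge1$.
\item The minimum defining $\sigma_V(C)$ is attained by a subcode whose rate $s$ satisfies
\[
\sigma_V(C)\ge1-3Z(V)^{1/s}.
\]
\item Let $\delta>0$. Let $C'$ be a nonzero code with $\dim(C/(C\cap C'))\le\delta M$, and let $V'$ be a BMS channel degraded with respect to $V$, with $I(V')\ge I(V)-\delta$. Then
\[
\sigma_{V'}(C)\ge\sigma_V(C')-2\sqrt\delta-3Z(V')^{1/\sqrt\delta}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $U\subseteq C\otimes\F^k$. Let $U_j\subseteq C$ consist of the $j$th blocks of those words of $U$ that vanish on all earlier blocks. Then $\dim U=\sum_j\dim U_j$. The chain rule over the blocks gives
\[
I_V(U)\ge\sum_jI(X_j;Y_j\mid X_1,\dots,X_{j-1})=\sum_jI_V(U_j)\ge\sigma_V(C)\dim U.
\]
A subcode supported on one block gives the reverse inequality.

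2) We first check that $I_V$ is submodular. Write a uniform word of $U_1+U_2$ as an independent sum $X_0+X_1+X_2$, where $X_0$ is uniform on $U_1\cap U_2$ and $X_j$ is uniform on a complement of that space in $U_j$. By \eqref{eq:coset} and independence,
\[
I_V(U_1+U_2)-I_V(U_1)=I(X_2;Y)\le I(X_2;Y\mid X_1)=I_V(U_2)-I_V(U_1\cap U_2).
\]
So the zeros of the nonnegative function $I_V(U)-\sigma_V(C)\dim U$ on subcodes of $C$ are closed under sums. Let $U$ be the sum of all of them. It is a minimizer, and it is invariant. Put $s=\dim U/M$.

We now average over information sets, a device used for transitive codes in \cite{RS}. Choose $\dim U$ coordinates onto which $U$ projects bijectively, and let $S$ be a uniformly random translate of this set. Then $U$ projects bijectively onto $S$. Every word $c$ satisfies $\EE|c_S|=s|c|$, where $|\cdot|$ is the Hamming weight. With $z=Z(V)$, Jensen's inequality gives
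\[
\sum_{c\in U}z^{|c|}\le\EE\sum_{c\in U}z^{|c_S|/s}=(1+z^{1/s})^{\dim U}.
\]
Send the zero word, and let $\Lambda_c$ be the likelihood ratio of $c$ against it. Then $\EE\sqrt{\Lambda_c}=z^{|c|}$, so
\[
\dim U-I_V(U)=\EE\log\sum_c\Lambda_c\le2\,\EE\log\sum_c\sqrt{\Lambda_c}\le2\log\sum_cz^{|c|}\le3z^{1/s}\dim U.
\]

3) Let $U\subseteq C$ be the minimizer from part 2 for the channel $V'$, and let $s$ be its rate. If $s\le\sqrt\delta$, the claim follows from part 2 and $\sigma_V(C')\le1$. Suppose that $s>\sqrt\delta$. Let $Y'$ be the degraded output. Each coordinate $X_i$ is uniform or constant, so
\[
I_V(U)-I_{V'}(U)=I(X;Y\mid Y')\le\sum_iI(X_i;Y_i\mid Y_i')\le\delta M.
\]
Hence $I_{V'}(U)\ge I_V(U\cap C')-\delta M\ge\sigma_V(C')\dim U-2\delta M$. Divide by $\dim U>\sqrt\delta M$.
\end{IEEEproof}

For $m'>m$, the codes $C_{m'}$ and $C_m\otimes\F^{2^{m'-m}}$ are invariant. Their sets of monomials differ in a fraction at most $\delta_m+\delta_{m'}$ of all monomials. Parts 1 and 3, with $V'=V$, show that $\sigma_V(C_m)$ is a Cauchy sequence. Its limit $\sigma$ satisfies
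\begin{equation}\label{eq:speed}
|\sigma_V(C_m)-\sigma|\le2\sqrt{\delta_m}+3Z(V)^{1/\sqrt{\delta_m}}.
\end{equation}
The bounds $1-Z\le I\le\sqrt{1-Z^2}$ from \cite{Ari} give $\delta_m\le2\,\EE\sqrt{Z_m(1-Z_m)}$, which decays exponentially in $m$ \cite{GX}.

\subsection{Products with a Reed--Muller Code}
Let $K\subseteq L\subseteq\F^M$ be linear codes and let $r\ge0$. Define
\[
\cT_\nu=K\otimes\F^{2^\nu}+L\otimes\RM(r,\nu).
\]
Its words are the families $X=(X_p)_{p\in\F^\nu}$ with $X_p\in L$ such that $p\mapsto X_p\bmod K$ has degree at most $r$. The code is preserved by affine bijections of $\F^\nu$. Restriction to an affine hyperplane maps it onto $\cT_{\nu-1}$.

Send a uniform word $X$ over $V$. Let $Y_p$ be the $M$ outputs that belong to $X_p$, and let $Y_{\sim p}$ be all the other outputs. For $x\in L$, let $P^\nu_x$ be the law of $Y_{\sim0}$ given $X_0=x$, and put
\[
\beta_\nu(x)=\int\sqrt{dP^\nu_0\,dP^\nu_x}.
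\]
Adding a constant word shows that $\beta_\nu(x)$ is also the Bhattacharyya coefficient of $P^\nu_{x'}$ and $P^\nu_{x'+x}$, for every $x'\in L$.

\begin{lemma}\label{lem:square}
For $\nu\ge1$ and $x\in L$, we have $\beta_{\nu+1}(x)\le\beta_\nu(x)^2$.
\end{lemma}
\begin{IEEEproof}
We use Finner's inequality \cite{Fin}. It states that if $f_1,f_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable enters at most $q$ of them, then $\EE\prod_jf_j^{1/q}\le\prod_j(\EE f_j)^{1/q}$.

Put $q=2^\nu-1$. There are $2q+1$ linear hyperplanes $F$ in $\F^{\nu+1}$, and each nonzero point lies in $q$ of them. Let $\Lambda_F$ be the likelihood ratio $dP^\nu_x/dP^\nu_0$ evaluated at the outputs on $F\setminus\{0\}$.

Adding a codeword that vanishes at the origin preserves both $P^\nu_0$ and $P^\nu_x$. Hence the law of $\Lambda_F$ given $X=c$ depends only on $c_0$. In particular, $\EE[\Lambda_F^{1/2}\mid X=c]=\beta_\nu(x)$ when $c_0=0$, and $\EE[\Lambda_F^{-1/2}\mid X=c]=\beta_\nu(x)$ when $c_0=x$.

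Let $\Omega$ be the set where $P_0^{\nu+1}$ and $P_x^{\nu+1}$ both have positive density. Almost everywhere on $\Omega$, the product $f=\prod_F\Lambda_F^{1/(2q)}$ is positive and finite. Given $X=c$, the outputs are independent. Applying Finner's inequality and averaging over $c$ gives
\[
\int_\Omega f\,dP_0^{\nu+1}\le\beta_\nu(x)^{(2q+1)/q},\qquad
\int_\Omega f^{-1}\,dP_x^{\nu+1}\le\beta_\nu(x)^{(2q+1)/q}.
\]
By the Cauchy--Schwarz inequality, $\beta_{\nu+1}(x)$ is at most the geometric mean of these two integrals.
\end{IEEEproof}

Given $n$, put $\epsilon=(nM)^{-6}$ and $k=\lceil8\log(nM)\rceil$, and define
\[
U_\nu=\operatorname{span}\{x\in L:\beta_\nu(x)\ge1-\epsilon\}.
\]
These spaces contain $K$, since $P^\nu_x=P^\nu_0$ for $x\in K$. By Lemma~\ref{lem:square}, they decrease as $\nu$ grows.

\begin{lemma}\label{lem:round}
Let $\nu\ge1$ and $\nu'=\nu+k+1\le n$. Let $X$ be uniform on $\cT_{\nu'}$, and put $\bar X=(X_p\bmod U_\nu)_p$. Then:
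\begin{enumerate}
\item $\bar X$ can be recovered from $Y_{\sim0}$ with error probability $o(1)$, and $H(\bar X\mid Y_{\sim0})=o(1)$.
\item $I(X;Y\mid\bar X)\ge2^{\nu'}\bigl(I_V(U_{\nu'})-o(1)\bigr)$.
\end{enumerate}
The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in all other parameters.
\end{lemma}
\begin{IEEEproof}
1) For $x\notin U_\nu$, Lemma~\ref{lem:square} gives $\beta_{\nu+k}(x)\le(1-\epsilon)^{2^k}\le e^{-(nM)^2}$. For each $p\in\F^{\nu'}$, choose an affine hyperplane through $p$, avoiding the origin if $p\ne0$. Estimate $X_p$ by maximum likelihood from the outputs at the other points of that hyperplane. None of these estimates uses $Y_0$.

By the Bhattacharyya bound and the union bound, all the estimates are correct modulo $U_\nu$ except with probability $\xi\le2^{n+M}e^{-(nM)^2}$. Fano's inequality gives $H(\bar X\mid Y_{\sim0})\le h(\xi)+\xi M2^n=o(1)$.

2) Conditioning on variables that are independent of $Y_p$ given $X_p$ can only reduce the mutual information between $X_p$ and $Y_p$. Put $\tilde X=X_0\bmod U_{\nu'}$. The chain rule and translation invariance give
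\begin{align*}
2^{-\nu'}I(X;Y\mid\bar X)&\ge I(X_0;Y_0\mid\bar X,Y_{\sim0},\tilde X)\\
&\ge I(X_0;Y_0\mid\tilde X)-I(X_0;Y_{\sim0}\mid\tilde X)-H(\bar X\mid Y_{\sim0}).
\end{align*}
The first term is $I_V(U_{\nu'})$, and the last is $o(1)$.

It remains to bound the middle term. Each element of $U_{\nu'}$ is a sum of at most $M$ vectors $x$ with $\beta_{\nu'}(x)\ge1-\epsilon$. Adding one such vector to $X_0$ changes the law of $Y_{\sim0}$ by at most $\sqrt{1-\beta_{\nu'}(x)^2}\le\sqrt{2\epsilon}$ in total variation. So, within a coset of $U_{\nu'}$, each law $P_x^{\nu'}$ is within $M\sqrt{2\epsilon}$ of the average law. Its density $u$ with respect to that average is at most $2^M$. Since $u\log u\le(M+2)(u-1)^+$ on $[0,2^M]$,
\[
I(X_0;Y_{\sim0}\mid\tilde X)\le(M+2)M\sqrt{2\epsilon}=O(n^{-3}).
\]
\end{IEEEproof}

\begin{lemma}\label{lem:prod}
Let $n\to\infty$, let $M=2^m$ with $m\le\lceil\log^2n\rceil$, and let $r=r_n+o(\sqrt n)$.
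\begin{enumerate}
\item If $K=\{0\}$ and $\liminf_n\sigma_V(L)>\rho$, then $\PP_e(\cT_{n-m},V)\to0$. Here $m$ and $L$ may depend on $n$.
\item If $m$, $K$ and $L$ are fixed, then
\[
2^{-(n-m)}I_V(\cT_{n-m})\to\min_{K\subseteq U\subseteq L}\{I_V(U)+\rho\dim(L/U)\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call the passage from $\nu$ to $\nu'=\nu+k+1$ a \emph{round}. Note that $k=O(\log^2n)$. We use only values $\nu=n-O(\log^4n)$. For these, the rate of $\RM(r,\nu)$ is $\rho+o(1)$, uniformly, by the central limit theorem.

1) Since $K=\{0\}$, we have $I(X;Y\mid\bar X)\le H(X\mid\bar X)=2^{\nu'}(\rho+o(1))\dim U_\nu$. Lemma~\ref{lem:round} therefore gives
\[
\sigma_V(L)\dim U_{\nu'}\le I_V(U_{\nu'})\le(\rho+o(1))\dim U_\nu+o(1).
\]
Dimensions are integers and $U_{\nu'}\subseteq U_\nu$. So there is a constant $\alpha<1$ such that $\dim U_{\nu'}\le\alpha\dim U_\nu$ in every round, once $n$ is large.

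The dimension starts at no more than $M$, so it is zero after $j=\lfloor m/\log(1/\alpha)\rfloor+1$ rounds. In the next round $\bar X=X$, and part 1 of Lemma~\ref{lem:round} recovers the whole word. If we start at $\nu=n-m-(j+1)(k+1)$, that round ends at $n-m$.

2) For any $U$ between $K$ and $L$, revealing $X$ modulo $U$ shows that
\[
I(X;Y)\le H(X\bmod U)+2^{n-m}I_V(U).
\]
This gives the upper bound.

For the lower bound, take $M+1$ consecutive rounds that end at $n-m$. In one of them the space does not change, say $U_\nu=U_{\nu'}=U$. By both parts of Lemma~\ref{lem:round},
\[
I_V(\cT_{\nu'})=I(\bar X;Y)+I(X;Y\mid\bar X)\ge2^{\nu'}\bigl(\rho\dim(L/U)+I_V(U)-o(1)\bigr).
\]
Now restrict to the cosets of a subspace of dimension $\nu'$. This embeds $\cT_{n-m}$ in the direct sum of $2^{n-m-\nu'}$ copies of $\cT_{\nu'}$. The codimension is $o(2^n)$, because both Reed--Muller rates tend to $\rho$. The lower bound follows from \eqref{eq:coset}.
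\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:thr}}
We have already shown that $\sigma=\lim_m\sigma_V(C_m)$ exists. Here $\rho=R/I(W)<1$.

Suppose first that $\rho<\sigma$. Let $m=\lceil\log^2n\rceil$ and
\[
C^+=\operatorname{span}\{g_a:a\in\{0,1\}^m,\ Z(W^a)\le1-2^{-n}\}.
\]
By \eqref{eq:Z}, the quantity $1-Z$ at most doubles in one step. Every $b\in\cI_n$ has $1-Z(W^b)\ge1/2$, so its prefix $a$ of length $m$ has $1-Z(W^a)\ge2^{-n}$. Let $r$ be the largest number of zeros in a selected index. Lemma~\ref{lem:shape} gives
\begin{equation}\label{eq:incl}
\cP_n\subseteq C^+\otimes\RM(r,n-m),\qquad r=r_n+o(\sqrt n).
\end{equation}

The code $C^+$ is invariant and contains $C_m$. Since $2^{m/3}>n$ for large $n$, applying \eqref{eq:bad} at depth $m$ with arbitrarily negative $t$ shows that its rate is at most $I(W)+o(1)$. Thus $\dim(C^+/C_m)=o(M)$.

For small $\delta>0$, let $V'$ be the degraded channel provided by Lemma~\ref{lem:amp} in the Appendix. Its Bhattacharyya parameter stays bounded away from 1 as $\delta\to0$. By part 3 of Lemma~\ref{lem:inner}, we can fix $\delta$ so that $\liminf_n\sigma_{V'}(C^+)>\rho$. Lemma~\ref{lem:prod} and \eqref{eq:incl} then give $\PP_e(\cP_n,V')\to0$.

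The minimum distance of $\cP_n$ is $d=2^{n-r}$, because the code lies in $\RM(r,n)$ and contains a monomial of degree $r$. The lower bound of \cite[Lemma~8]{HMTU} and Lemma~\ref{lem:amp} yield
\[
\tfrac14Z(V)^{2d}\le\PP_e(\cP_n,V)\le2e^{-\kappa d}
\]
for a constant $\kappa>0$. Hence $\log(-\log\PP_e(\cP_n,V))=n-r+O(1)$, which is \eqref{eq:law}.

Now suppose that $\rho>\sigma$, and put $\gamma=(\rho-\sigma)/2$. For large $m$ we have $\sigma_V(C_m)\le\rho-\gamma$. Let $U\subseteq C_m$ be the minimizer from part 2 of Lemma~\ref{lem:inner}. Its rate $s$ satisfies $3Z(V)^{1/s}\ge1-\rho$, so $s\ge s_0$ for some $s_0>0$ that does not depend on $m$.

Fix a large $m$ with $3\delta_m<\gamma s_0$. By Lemma~\ref{lem:shape},
\[
\dim\bigl(\cP_n\cap(U\otimes\RM(r_n,n-m))\bigr)\ge(\rho s-3\delta_m-o(1))N.
\]
On the other hand, $I_V(U)N/M\le(\rho-\gamma)sN$. Fact (F) completes the proof.

\subsection{Proof of Theorem~\ref{thm:univ}}
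We need two known comparisons with the BEC. For the lower bound below, see Erez, Ordentlich and Shamai \cite{EOS}. The upper bound expresses that the BEC is the most capable BMS channel of a given capacity; see \cite{Sas}. We include the short proofs.

\begin{lemma}\label{lem:bec}
For every linear code $U$, the function $\lambda\mapsto I_{E_\lambda}(U)$ is nondecreasing and concave. Moreover,
\[
\frac{I(V)}{\eta(V)}\,I_{E_{\eta(V)}}(U)\le I_V(U)\le I_{E_{I(V)}}(U).
\]
\end{lemma}
\begin{IEEEproof}
The derivative in $\lambda$ is the expected number of coordinates that are not determined by the outputs at the other coordinates. It is nonnegative and nonincreasing.

Write the inputs as $\pm1$. A single input with mean $\mu$ has mutual information $j(\mu)=\EE[\Psi(\tau^2)-\Psi(\mu^2\tau^2)]$ with the output of $V$. The coefficients of $\Psi$ are nonnegative and sum to one. So $\Psi(u)\Psi(v)\le\Psi(uv)\le u\Psi(v)$ on $[0,1]^2$, the first inequality being Chebyshev's sum inequality. Hence
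\[
I(V)(1-\mu^2)\le j(\mu)\le I(V)(1-\Psi(\mu^2)).
\]
The right side is the mutual information over $E_{I(V)}$. Replacing the channel one coordinate at a time proves the upper bound.

Put $T_i=\EE[X_i\mid Y_1,\dots,Y_{i-1}]$. The left side and the chain rule give $I_V(U)\ge I(V)\sum_i(1-\EE T_i^2)$. Fix $l<i$ and condition on all of $Y_1,\dots,Y_{i-1}$ except $Y_l$. Let $\mu$ be the conditional mean of $X_l$, and let $c$ be the conditional covariance of $X_i$ and $X_l$. If $|\mu|=1$, observing $Y_l$ changes nothing. Otherwise, by Bayes' rule, it raises the second moment of the estimate of $X_i$ by
\[
\EE\Bigl[\frac{c^2\tau^2}{1-\mu^2\tau^2}\Bigr]\le\frac{c^2\eta(V)}{1-\mu^2},
\]
with equality for $E_{\eta(V)}$. So replacing each channel by $E_{\eta(V)}$ cannot decrease $\EE T_i^2$. Over that channel, linearity gives $T_i^2\in\{0,1\}$, and the mutual information is exactly $\eta(V)\sum_i(1-\EE T_i^2)$.
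\end{IEEEproof}

Apply the lower bound to $V$ and the upper bound to $W$. Compare the two erasure channels by concavity if $\eta(V)\le I(W)$, and by monotonicity otherwise. For every linear code $U$, this gives
\[
I_V(U)\ge\frac{I(V)}{\max\{\eta(V),I(W)\}}\,I_W(U).
\]
The same inequality therefore holds between $R^*(W,V)$ and $R^*(W,W)$. Polar codes achieve the capacity of $W$, so part 2 of Theorem~\ref{thm:thr} forces $R^*(W,W)=I(W)$. This proves the lower bound in part 1. The choice $U=C_m$ proves the upper bound.

Now let $R\le\Psi(I(W))$, which implies $R<I(W)$, and let $I(V)>R$. If $\eta(V)\le I(W)$, then $R^*=I(V)>R$. Otherwise, \eqref{eq:eta} and the strict increase of $\Psi(u)/u$ give
\[
R^*\ge I(W)\frac{\Psi(\eta(V))}{\eta(V)}>\Psi(I(W))\ge R.
\]
By Theorem~\ref{thm:thr}, the codes are universal. The two negative statements follow from Theorem~\ref{thm:thr} and Theorem~\ref{thm:rows} below, because $\cP_n$ is reliable over $W$ under SC decoding.

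\subsection{Proof of Theorem~\ref{thm:mi}}
Let $A_m$ be the expression under the limit on the right of \eqref{eq:mi}. By Lemma~\ref{lem:shape} and \eqref{eq:coset}, the mutual informations of $\cP_n$ and of the code \eqref{eq:prod} differ by at most $(3\delta_m+o(1))N$. Part 2 of Lemma~\ref{lem:prod} gives
\[
\limsup_{n\to\infty}|I_V(\cP_n)/N-A_m|\le3\delta_m.
\]
Since $\delta_m\to0$, both limits exist and they agree.

For the BEC, the upper bound $\min\{R,I(V)\}$ is clear. By monotonicity and concavity in $\lambda$, it is enough to prove the lower bound for $V=E_R$. The chain rule in the SC order gives
\[
I_W(C_m)\ge\sum_{a\in\cD_m}I(W^a)\ge(I(W)-\delta_m)M.
\]

If $R<I(W)$ and $U\subseteq C_m$, Lemma~\ref{lem:bec} and \eqref{eq:coset} give
\[
I_V(U)+\rho\dim(C_m/U)\ge\rho I_W(U)+\rho\dim(C_m/U)\ge\rho I_W(C_m).
\]
If $R>I(W)$, then $R=(1-\rho)I(W)+\rho$. For $U\supseteq C_m$, Lemma~\ref{lem:bec} gives $I_V(U)\ge(1-\rho)I_W(U)+\rho\dim U$. Hence
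\[
I_V(U)+\rho(M-\dim U)\ge(1-\rho)I_W(C_m)+\rho M.
\]
In both cases $A_m\ge R-\delta_m$, as required.

\section{Other Selections of Rows}\label{sec:rows}
One might hope to extend the range of universality by choosing the rows differently, while keeping SC decoding over $W$. For erasure designs, the following theorem rules this out.

\begin{theorem}\label{thm:rows}
Consider any codes spanned by rows of $G^{\otimes n}$ whose rates tend to $R$ and whose SC block error probabilities over $W$ tend to zero. Let $0^m$ denote the string of $m$ zeros. If
\begin{equation}\label{eq:conv}
R>I(V)-2^{-m}\bigl[I(V^{0^m})-I(W^{0^m})\bigr]
\end{equation}
for some $m\ge1$, then their MAP block error probabilities over $V$ tend to one. The bracket is positive for large $m$ whenever $\eta(V)>\eta(W)$. If $R>\Psi(\eta(W))$, then \eqref{eq:conv} holds for some $m$ and some BSC $V$ with $I(V)>R$.
\end{theorem}
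\begin{IEEEproof}
The SC decoder first decides the bits whose indices start with $0^m$. It sees these bits only through $N/M$ independent uses of $W^{0^m}$. By Fano's inequality, at most $(I(W^{0^m})+o(1))N/M$ of them carry information.

All the other rows lie in $U\otimes\F^{N/M}$, where $U$ is the even-weight code of length $M$. By \eqref{eq:coset}, $I_V(U)=MI(V)-I(V^{0^m})$. Under \eqref{eq:conv}, fact (F) applies to the span of the selected rows among them.

The conditional mean of a product of independent $\pm1$ inputs is the product of their conditional means. So $\eta(V^{0^m})=\eta(V)^M$, and likewise for $W$. By \eqref{eq:eta}, the bracket is at least
\[
\frac{\eta(V)^M}{2\ln2}-\eta(W)^M,
\]
which is positive for large $m$ if $\eta(V)>\eta(W)$.

Finally, if $R>\Psi(\eta(W))$, the BSC $V$ of capacity $R$ has $\eta(V)>\eta(W)$. It therefore satisfies \eqref{eq:conv} for some $m$. By continuity, so does a slightly better BSC.
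\end{IEEEproof}

\emph{Remark:} MAP decoding cannot be replaced by SC decoding in Theorem~\ref{thm:thr}. Let $0<R<I(W)$ and $I(V)<I(W)$. Since both channels polarize, some prefix $a$ satisfies $\rho I(W^a)>I(V^a)$. Letting $m\to\infty$ in Lemma~\ref{lem:shape} shows that a fraction $\rho I(W^a)+o(1)$ of the indices with this prefix is selected. The SC decoder must recover these bits from independent uses of $V^a$, at a rate above its capacity. So its block error probability tends to one, however small $R$ is.

\appendix
For the BSC and the BEC, Tillich and Z\'emor \cite{TZ} showed that the error probability below the decoding threshold is exponentially small in the minimum distance. We need the following version for general BMS channels.

\begin{lemma}\label{lem:amp}
For every $V$ and every $\delta>0$, there are constants $\kappa>0$ and $d_0$, and a BMS channel $V'$ degraded with respect to $V$ with $I(V')\ge I(V)-\delta$, such that the following holds. If a linear code $C$ has minimum distance $d\ge d_0$ and $\PP_e(C,V')\le1/4$, then $\PP_e(C,V)\le2e^{-\kappa d}$.
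\end{lemma}
\begin{IEEEproof}
Partition $[0,1]$ into finitely many short intervals. Let $V_1$ output the sign of $\tau$, using a fair coin when $\tau=0$, together with the label $j$ of the interval that contains $|\tau|$. With a small probability $\epsilon$, it replaces $j$ by a uniformly random label. Let $V'$ be $V_1$ followed by a flip of the sign with probability $\epsilon$. For a fine partition and small $\epsilon$, we have $I(V')\ge I(V)-\delta$.

Given $j$, the channels $V_1$ and $V'$ are BSCs with crossover probabilities $p_j<p_j'<1/2$. Let $\ell(j,\pm)=\pm\ln((1-p_j')/p_j')$. There are constants $a,a'>0$ with $a\le|\ell|\le a'$. Send the zero word, so that $+$ is the correct sign. The output law of $V'$ is obtained from that of $V_1$ by changing each $+$ to $-$ independently, with probability $(p_j'-p_j)/(1-p_j)$. Let $q>0$ be the least of these probabilities, and put $\gamma=qa/2$.

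Write $\ell_c(y)=\sum_{i:c_i=1}\ell(y_i)$, and define
\[
S=\{y:\ell_c(y)>\gamma|c|\text{ for all nonzero }c\in C\}.
\]
Suppose that an output $y$ of $V_1$ has $\ell_c(y)\le\gamma|c|$ for some nonzero $c\in C$. After the random sign changes, the mean of $\ell_c$ is at most
\[
(1-q)\ell_c(y)-q\sum_{i:c_i=1}|\ell(y_i)|\le-\gamma|c|.
\]
If $d_0$ is large, Hoeffding's inequality makes $\ell_c$ negative with probability at least $1/2$. In that event the MAP decoder for $V'$ errs. Hence, over $V_1$, we have $\PP(S)\ge1-2\PP_e(C,V')\ge1/2$.

Now decode the output $y$ of $V_1$ with the metric $\ell$. An error requires $\ell_c(y)\le0$ for some nonzero $c$. Every point of $S$ then differs from $y$ in at least $\gamma|c|/(2a')$ positions of the support of $c$. Define the convex distance
\[
d_T(y,S)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{y'\in S}\sum_{i:y_i\ne y_i'}\alpha_i .
\]
Taking $\alpha$ constant on the support of $c$ gives $d_T(y,S)\ge\gamma\sqrt d/(2a')$.

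Talagrand's inequality \cite{Tal} states that $\PP(S)\,\PP(d_T(\cdot,S)\ge u)\le e^{-u^2/4}$ for every product measure. So this decoder errs with probability at most $2\exp(-\gamma^2d/(16a'^2))$. By symmetry the same bound holds for every transmitted word, and the MAP decoder for $V$ does at least as well.
\end{IEEEproof}

\end{document}
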